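\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{reduction}[theorem]{Reduction Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ed}{\mathsf{ed}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\cG}{\mathcal{G}}

\title{A Dichotomy for QBF on Minor-Closed Classes\\ of Conflict Graphs Close to Cacti}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conflict graph of a quantified Boolean formula (QBF) in prenex CNF joins two clauses if they contain complementary literals. Chen and Yao recently showed that QBF is solvable in polynomial time when this graph has a vertex cover of bounded size. We ask which other conflict graphs make QBF easy under every quantifier prefix. We answer this for all minor-closed classes of bounded elimination distance to cacti, which include those of bounded treedepth or bounded feedback vertex number. On such a class, QBF is $\PSPACE$-complete if the class contains one of three explicit graph families, and polynomial-time solvable otherwise. The same criterion holds for minor-closed classes determined by their blocks, but not for all minor-closed classes unless $\mathsf{P}=\PSPACE$. Our algorithms turn the formula into a game on its conflict graph, in which one side of a two-edge cut can be replaced by at most one move. This also shows that QBF is fixed-parameter tractable in the size of the largest 3-edge-connected topological minor of the conflict graph.
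\end{abstract}

\section{Introduction}
Deciding a quantified Boolean formula (QBF) is $\PSPACE$-complete~\cite{sm73}, and few restrictions on the shape of the formula are known to help. Bounded treewidth makes SAT easy, but QBF stays $\PSPACE$-complete even at constant primal pathwidth~\cite{ao14}. Most structural algorithms therefore restrict the quantifier prefix as well.

Chen and Yao~\cite{cy26} recently found a restriction that works for every prefix. The \emph{conflict graph} has a vertex for each clause, and two clauses are adjacent if one contains the negation of a literal of the other. They used this graph to improve the $O^*(1.709^m)$ bound of Williams~\cite{w02} for formulas with $m$ clauses to $O^*(1.685^m)$. They also proved that QBF is in $\mathsf{XP}$ when parameterized by its vertex cover number.

A small vertex cover is a severe requirement, which even a long path fails. This raises the question of \emph{which conflict graphs make QBF easy}.

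\subsection{Our contributions}
The answer involves three families of graphs, defined for $t\ge1$.
\begin{itemize}
\item $\Theta_t$ consists of two vertices joined by $t$ internally disjoint paths with three edges each.
\item $D_t$ consists of $t$ disjoint three-vertex paths and one vertex adjacent to all their vertices.
\item $B_t$ is $K_{2,t}$ with $t$ triangles attached at one vertex of its two-vertex side.
\end{itemize}
A \emph{cactus} is a graph, possibly disconnected, in which every edge lies on at most one cycle. The \emph{elimination distance to cacti} is the number of rounds needed to reach a cactus if each round may delete one vertex from every component. It is at most the treedepth, and at most the feedback vertex number. Let $\QBF(\cG)$ denote QBF restricted to formulas whose conflict graph belongs to the class $\cG$.

\begin{theorem}\label{thm:main}
Let $\cG$ be a minor-closed class of bounded elimination distance to cacti. If $\cG$ contains all $\Theta_t$, all $D_t$, or all $B_t$, then $\QBF(\cG)$ is $\PSPACE$-complete. Otherwise, $\QBF(\cG)$ is solvable in polynomial time.
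\end{theorem}

The distance bound can be dropped if membership in $\cG$ depends only on the blocks of a graph (Corollary~\ref{cor:blocks}). In particular, a class defined by 2-connected excluded minors is easy if it contains only cacti, and $\PSPACE$-complete otherwise. Some hypothesis is needed, because there is a fourth hard family far from cacti (Theorem~\ref{thm:chain}). We do not classify all minor-closed classes.

Part of our algorithm applies to arbitrary graphs. Call a loopless 3-edge-connected multigraph $H$ a \emph{core} of $G$ if $G$ contains a subdivision of $H$. Let $\lambda(G)$ be the largest number of edges of a core. Let $\kappa(G)$ be the least $k$ such that every core becomes a cactus after deleting at most $k$ edges. Both are $0$ when there is no core.

\begin{theorem}\label{thm:core}
A QBF with $n$ variables, $m$ clauses and conflict graph $G$ can be decided in $4^{\lambda(G)}\cdot\poly(n,m)$ time. For every fixed $k$, it can be decided in polynomial time if $\kappa(G)\le k$.
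\end{theorem}

For example, forests and cacti have $\lambda=0$, and series-parallel graphs of maximum degree three have $\lambda\le3$.

\subsection{Related Work}
\noindent\textbf{Conflict graphs}. Ganian and Szeider~\cite{gs21} showed that SAT is $\mathsf{W}[1]$-hard when parameterized by the vertex cover number of the conflict graph. The closest work to ours is~\cite{cy26}, from which we take two ideas. The unsatisfied clauses form an independent set in the \emph{prefix conflict graph}, and a search state can be described by the few branches that satisfy a clause of the cover. Memoization over sets of unsatisfied clauses goes back to~\cite{w02}.

\noindent\textbf{Structural algorithms for QBF}. Fichte et al.~\cite{f23} proved that QBF is fixed-parameter tractable in the feedback edge number of the incidence graph. Theorem~\ref{thm:core} generalizes this tractability result (Section~\ref{sec:cores}). They also proved hardness for 2-CNFs with one additional clause, and our hard instances refine that shape. Width measures that take the prefix into account are unified by Ganian and Gr\"undel~\cite{gg26}. Oijid~\cite{o24} showed that QBF is easy with two occurrences per variable and $\PSPACE$-complete with three. Our Reduction Rule~\ref{rule:loop} is a local DNF version of the elimination of twice-occurring variables.

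\noindent\textbf{Local games}. Treating a region of a game as a game with partially ordered outcomes is a known method; see Selinger~\cite{s22} for Hex. We use it for games with a fixed order of moves.

\subsection{Organization}
Section~\ref{sec:prelim} defines the games and gives two reduction rules. Section~\ref{sec:alg} develops the algorithms and proves Theorem~\ref{thm:core}. Section~\ref{sec:dich} proves Theorem~\ref{thm:main}. Section~\ref{sec:beyond} considers classes without the distance bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation}. Graphs are simple, while multigraphs may have loops and parallel edges. The definition of a cactus applies to both. A 3-edge-connected multigraph has at least two vertices. The \emph{diamond} is $K_4$ minus an edge, and a graph is a cactus exactly when it has no diamond minor. Following Bulian and Dawar~\cite{bd16}, the elimination distance $\ed(G)$ is $0$ if $G$ is a cactus. Otherwise it is the maximum over the components if $G$ is disconnected, and $1+\min_v\ed(G-v)$ if $G$ is connected. None of $\ed,\lambda,\kappa$ increases when we pass to a subgraph.

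\noindent\textbf{Problem formulation}. The input is a formula $Q_1x_1\cdots Q_nx_n\,\mathcal F$, where $\mathcal F$ is a CNF with $m$ clauses. We delete tautological clauses at the outset. The prefix conflict graph $G_i$ of~\cite{cy26} records only the conflicts on $x_1,\dots,x_i$, and $G=G_n$ is the conflict graph.

\begin{definition}
A \emph{game} is a multigraph whose edges are linearly ordered, each edge being owned by player $\exists$ (she) or player $\forall$ (he). Every edge, including a loop, has two \emph{halves}. Every vertex carries a list of pairwise disjoint sets of its half-edges, called \emph{terms}. The edges are played in order, and the owner of an edge \emph{awards} it to one of its halves. A term is \emph{true} if all its members receive their awards. Player $\exists$ wins if every vertex has a true term.
\end{definition}

Terms may be empty, and a half-edge in no term is \emph{idle}. To \emph{fix} a half-edge to $1$ is to remove it from its term, and to fix it to $0$ is to delete its term. Playing an edge thus deletes it and fixes its halves to $1$ and $0$. Two games are \emph{equivalent} if they have the same winner. We write $s$ for the size of a game.

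\begin{reduction}\label{rule:idle}
If one half of an edge is idle, delete the edge. Fix the other half to $1$ if the owner is $\exists$, and to $0$ otherwise.
\end{reduction}
This rule is sound because the winning condition is monotone in the half-edges.

\begin{reduction}\label{rule:loop}
At a vertex $v$, apply the first possible step.
\begin{enumerate}
\item If $v$ has an empty term, delete its other terms.
\item Delete a term that contains both halves of a loop.
\item Apply Reduction Rule~\ref{rule:idle} to a loop.
\item Take a nonempty term $T$ that consists of halves of loops. Let $z$ be the last of these loops, and let $S$ be the term containing its other half. Delete $z$, leaving $T'$ and $S'$. If $\exists$ owns $z$, keep $T'$ and $S'$ as two terms. Otherwise replace them by the single term $T'\cup S'$.
\end{enumerate}
\end{reduction}
Only the last step needs an argument. The two awards of $z$ turn $T\vee S$ into $T'$ and into $S'$, and the value of $T'$ is known when $z$ is played. By choosing $T'$ exactly when it is true, $\exists$ obtains $T'\vee S'$. By choosing $T'$ exactly when it is false, $\forall$ obtains $T'\wedge S'$. Neither player can do better in any continuation.

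A vertex is \emph{reduced} if the rule no longer applies, which is achieved in polynomial time. At a reduced vertex, no half of a loop is idle, and every nonempty term contains a half of a non-loop edge. In particular, the rule solves every one-vertex game.

\section{Polynomial-Time Algorithms}\label{sec:alg}
\subsection{From formulas to games}
A variable can create many conflicts, and two clauses can conflict on many variables. Nevertheless, one move per conflicting pair is enough. Call a term \emph{synchronous} if it has at most one member, or if its edges are all owned by $\exists$ and no edge of $\forall$ lies between them in the order.

\begin{lemma}\label{lmm:game}
Given a QBF, we can construct in polynomial time a game on its conflict graph that $\exists$ wins if and only if the QBF is true. All terms of this game are synchronous.
\end{lemma}
\begin{proof}
Give an edge the label $i$ if it first appears in $G_i$, and let $Q_i$ own it. Order the edges by label. For each existential variable $x_i$ occurring in a clause $C$, the half-edges of label $i$ at $C$ form one term, possibly empty. For universal $x_i$, each half-edge of label $i$ is a term by itself. In both cases we say that the term has label $i$.

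For a set $R$ of clauses, let $f_i(R)$ say that $\exists$ can satisfy $R$ when only $x_{i+1},\dots,x_n$ are played. Let $g_i(R)$ say that she can give every member of $R$ a true term of label greater than $i$. Shrinking $R$ can only help her. We show by downward induction that $f_i(R)=g_i(R)$ whenever $R$ is independent in $G_i$. For $i=n$ both say that $R=\varnothing$, and the case $i=0$ gives the lemma.

Let $R$ be independent in $G_{i-1}$. Let $P$ and $N$ be the sets of its clauses containing $x_i$ and $\neg x_i$. Every pair in $P\times N$ is an edge of label $i$. After the edges of label $i$ are played, let $A\subseteq P\cup N$ be the set of members of $R$ with a true term of label $i$.

If $Q_i=\exists$, then $A$ cannot meet both $P$ and $N$, so $A\subseteq P$ or $A\subseteq N$. Awarding every edge to its end containing $x_i$ achieves $A\supseteq P$, and the opposite awards achieve $A\supseteq N$. Hence
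$$g_{i-1}(R)=g_i(R\setminus P)\vee g_i(R\setminus N).$$
If $Q_i=\forall$, then $A$ meets every pair in $P\times N$, so $A\supseteq P$ or $A\supseteq N$. The same two ways of awarding achieve $A\subseteq P$ and $A\subseteq N$. Hence
$$g_{i-1}(R)=g_i(R\setminus P)\wedge g_i(R\setminus N).$$
The function $f$ obeys the same recurrences, and both $R\setminus P$ and $R\setminus N$ are independent in $G_i$.
\end{proof}

\subsection{Two-edge cuts}
Let $\Gamma$ be a game with vertex set $V$, and suppose that at most two edges leave a nonempty set $X\subsetneq V$. Keep the vertices of $X$, their terms, and the edges inside $X$. At most two half-edges are left dangling. A \emph{closure} of $X$ is a game obtained by fixing each of them to a constant or, if there are two, by joining them into one new edge with any owner and position. There are $O(s)$ closures.

\begin{lemma}\label{lmm:cut}
Given the winners of all closures of $X$, we can in polynomial time either conclude that $\forall$ wins $\Gamma$, or find a closure of $V\setminus X$ equivalent to $\Gamma$. If this closure has a new edge, that edge takes the position of a deleted edge.
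\end{lemma}
\begin{proof}
Let $M$ be the local game played on the $\ell$ edges with an end in $X$. Its \emph{outcome} is $\bot$ if some vertex of $X$ has no true term. Otherwise the outcome is the set of outer halves of leaving edges that receive their awards. Order the outcomes by inclusion, with $\bot$ at the bottom and regarded as containing no half. For fixed awards on the other edges, the result of $\Gamma$ is monotone in the outcome.

Suppose that for some outcome $o$, player $\exists$ can force at least $o$ and player $\forall$ can force at most $o$. If $o=\bot$, then $\forall$ wins $\Gamma$. Otherwise fix the outer halves according to $o$. The winner of this closure also wins $\Gamma$, by using the local strategy on $M$. If at most one edge leaves $X$, the outcomes form a chain and such an $o$ exists.

Now suppose that there is no such $o$, and let $a,b$ be the outer halves. Considering $o=\bot$ and then $o=\varnothing$, we see that $\exists$ can force an outcome containing $a$ or $b$. She cannot force $\{a,b\}$. If she could force $a$ but not $b$, then $o=\{a\}$ would qualify. By symmetry, she can force each of $a,b$ separately, or neither.

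For $0\le j\le\ell$ and $Q\in\{\exists,\forall\}$, let $M(Q,j)$ be the following test. Play $M$, let $Q$ name $a$ or $b$ after the $j$-th move, and let $\exists$ win if the outcome contains the named half.

\emph{Case 1: she can force each.} She wins $M(\forall,0)$ and loses $M(\forall,\ell)$. Choose $j$ such that she wins $M(\forall,j-1)$ and loses $M(\forall,j)$. Let $\Gamma'$ be the closure of $V\setminus X$ with an edge $ab$ owned by $\exists$, at the position of move $j$.

The winner of $\Gamma'$ wins $\Gamma$ by following the winning strategy outside $M$ and playing $M$ as follows. Player $\exists$ uses her strategy for $M(\forall,j-1)$, taking the named half to be the one she would award in $\Gamma'$. The real outcome then contains that half. Player $\forall$ uses his strategy for $M(\forall,j)$. Right after move $j$, it names a half that the outcome will not contain, and he pretends that $\exists$ awarded the other half in $\Gamma'$. The real outcome is then at most the pretended one.

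\emph{Case 2: she can force neither.} She loses $M(\exists,0)$ and wins $M(\exists,\ell)$. Choose $j$ such that she loses $M(\exists,j-1)$ and wins $M(\exists,j)$. Define $\Gamma'$ as before, with owner $\forall$. If $\exists$ wins $\Gamma'$, she uses her strategy for $M(\exists,j)$ and pretends that $\forall$ awarded the half she names. If $\forall$ wins $\Gamma'$, he uses his strategy for $M(\exists,j-1)$, taking the named half to be the one he would not award. Again the winner of $\Gamma'$ wins $\Gamma$.

To find the replacement, it suffices to decide the tests $M(Q,j)$, and for each $o\neq\bot$ whether $\exists$ can force at least $o$. Each of these is a game on $X$ and at most two new vertices $p,q$, which carry the outer halves. To ask for $o$, give a new vertex its half as its only term if that half is in $o$, and an empty term otherwise. For $M(Q,j)$, add an edge $pq$ owned by $Q$ after move $j$, and make each half-edge at $p$ and $q$ a term. Awarding $pq$ at $q$ then names $a$, and awarding it at $p$ names $b$.

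Finally, apply the replacement proved above to the set of new vertices. Its local game has at most three edges, so exhaustive search finds this replacement. Each test is thereby decided or turned into a closure of $X$.
\end{proof}

\subsection{Memoized search}
A long chain of double edges need not contain a two-edge cut if both its ends are attached to the rest of the game. However, any move inside the chain weakens it, and the part between two weak places can be removed by Lemma~\ref{lmm:cut}. We therefore apply that lemma during the search.

A \emph{string} is a sequence of distinct reduced vertices $v_0,\dots,v_{r+1}$ in which consecutive vertices are joined by one or two edges, and the \emph{inner} vertices $v_1,\dots,v_r$ have no other edges except loops. During the search, a vertex is \emph{fresh} until one of its half-edges is fixed. A \emph{worn form} of a vertex is obtained by fixing some half-edges, possibly none, with loops removed only in their order of play. It is determined by the surviving terms, the surviving non-loop half-edges and the number of surviving loops. Thus a reduced vertex with $\delta$ non-loop edges has $O(4^\delta s)$ worn forms.

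If an edge between $v_h$ and $v_{h+1}$ is played, we say that the string \emph{breaks at $h$}. A loop at a fresh inner vertex also lets us break the string. Its losing half deletes a term, so a half of some edge $v_hv_{h+1}$ becomes idle, and we remove that edge by Reduction Rule~\ref{rule:idle}. In both cases only $v_h$ and $v_{h+1}$ change, and at most one edge between them remains.

A \emph{segment game} consists of inner vertices $v_i,\dots,v_j$ and all original edges between consecutive ones. The vertices $v_i,v_j$ are in worn forms, and the others are fresh. There may be one extra edge, with any owner and position, formed from an original half pointing from $v_i$ to $v_{i-1}$ and one pointing from $v_j$ to $v_{j+1}$.

\begin{lemma}\label{lmm:segment}
All segment games of a string can be solved in polynomial time.
\end{lemma}
\begin{proof}
There are polynomially many segment games. We solve them in order of their number of vertices, and then of edges. If $i=j$, use Reduction Rule~\ref{rule:loop}. Otherwise evaluate both awards of the first edge.

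If this is the extra edge, or a loop at $v_i$ or $v_j$, the result is a segment game with fewer edges. Any other move breaks the string at some $h$ with $i\le h<j$. At most two edges then leave $X=\{v_i,\dots,v_h\}$. All closures of $X$ and of its complement are segment games with fewer vertices, so Lemma~\ref{lmm:cut} gives the winner.
\end{proof}

\begin{lemma}\label{lmm:search}
Fix $k\ge1$. Suppose we are given a game, a partition $U,I,Z$ of its vertices, and at most $k$ \emph{exceptional} edges, such that:
\begin{enumerate}
\item $|U|\le k$, and all terms at $U$ are synchronous;
\item every non-exceptional edge joins $U$ to $I$ or lies inside $Z$;
\item the non-exceptional edges inside $Z$ form a cactus.
\end{enumerate}
Then the game can be solved in polynomial time.
\end{lemma}
\begin{proof}
\textbf{Preprocessing}. Apply Reduction Rule~\ref{rule:idle} to the non-exceptional edges with an idle half at $U$. For a term $T$ at $U$, let $E_T$ be the set of its non-exceptional edges. These sets are disjoint. Consecutive moves of one player commute, so by synchronicity we may reorder the edges to make each $E_T$ consecutive.

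Call a vertex of $Z$ a \emph{terminal} if it meets an exceptional edge. While some non-terminal $v\in Z$ has at most two non-loop edges, remove it by Lemma~\ref{lmm:cut}, or solve the game directly if $v$ is its only vertex. The closures needed are one-vertex games. This deletes or suppresses $v$, so the cactus remains a cactus. Then reduce every vertex of $Z$.

Consider the incidence forest between $Z$ and the non-loop blocks of the cactus. Every such block has at least two vertices, and every non-terminal lies in at least two such blocks. So all nodes of degree at most one are terminals, and the nodes of degree at least three have total degree $O(k)$. \emph{Mark} the terminals, the vertices in at least three blocks, and the vertices of blocks with at least three vertices. There are $O(k)$ marked vertices, with $O(k)$ non-loop edges in total. Each unmarked vertex lies in exactly two blocks, both on two vertices. Hence the unmarked vertices are the inner vertices of $O(k)$ strings with marked ends.

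We now search the game tree in the order of play and store the winner of every state. We branch on both awards of each edge, with the two modifications below.

\noindent\textbf{Counting states on $Z$}. We keep every string either untouched or in the following shape. It has two parts $v_0,\dots,v_i$ and $v_j,\dots,v_{r+1}$ with $i<j$. Each part has all its original edges between consecutive vertices, at most one edge of the string joins $v_i$ to $v_j$, and all remaining inner vertices other than $v_i,v_j$ are fresh.

Playing the joining edge, or a loop at $v_i$, $v_j$ or a marked vertex, preserves the shape. Any other move on the string breaks it at some $h$. An untouched string then has the required shape. Otherwise we may assume by symmetry that $h<i$. At most two edges leave $X=\{v_{h+1},\dots,v_i\}$, and the closures of $X$ are segment games. Lemmas~\ref{lmm:cut} and~\ref{lmm:segment} either decide the current state or remove $X$. Removing $X$ restores the shape with $(h,j)$ in place of $(i,j)$.

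At a given position in the order, the state on $Z$ is described by $O(k)$ indices, $O(k)$ joining edges, and the worn forms of $O(k)$ vertices. This gives $s^{O(k)}$ possibilities.

\noindent\textbf{Counting states on $U\cup I$}. We play each nonempty $E_T$ as one step. Let $u$ be the vertex of $T$. If $T$ has been deleted, or $u$ already has an empty term, then the halves at $u$ do not matter. In this case we play as in Reduction Rule~\ref{rule:idle}, without branching.

Otherwise we use two branches: \emph{give} all of $E_T$ to $u$, or award all of it at $I$. No other option exists if $|E_T|=1$. If $|E_T|>1$, the owner is $\exists$, and a mixed award falsifies $T$, so it is no better for her than the second branch.

A give leaves an empty term at $u$, unless $T$ contains a half of an exceptional edge. Thus every play has at most $k+2k$ gives. The gives and the awards of the exceptional edges determine all awards at $U\cup I$ up to the current position. This again gives $s^{O(k)}$ possibilities.

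The search therefore visits $s^{O(k)}$ states and spends polynomial time on each.
\end{proof}

\subsection{Decomposition into cores}\label{sec:cores}
\begin{lemma}\label{lmm:pieces}
The following reductions use polynomial time and polynomially many calls.
\begin{enumerate}
\item Deciding a QBF reduces to solving games with synchronous terms on connected bridgeless subgraphs of its conflict graph.
\item Solving a game on a connected bridgeless graph $G'$ reduces to solving games whose multigraph, ignoring loops, is a single vertex or a subgraph of a core of $G'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, start with Lemma~\ref{lmm:game}. While the graph is disconnected or has a bridge, apply Lemma~\ref{lmm:cut} to a 2-edge-connected component, possibly a single vertex, with at most one leaving edge. The closures involved only fix half-edges, so all terms stay synchronous.

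For the second part, we maintain an equivalent game on a connected bridgeless multigraph $H$ that has a subdivision in $G'$. If $H$ is a single vertex or is 3-edge-connected, one call suffices. Otherwise choose an inclusion-minimal set $X$ with exactly two leaving edges, by trying all pairs of edges. Both $H[X]$ and $H-X$ are connected, since $H$ has no bridge. Joining the two dangling halves on either side gives multigraphs $H_1$ on $X$ and $H_2$ on its complement. Both are connected and bridgeless, and both have subdivisions in $H$.

Let $\varnothing\ne Y\subsetneq X$. By minimality, at least three edges of $H$ leave each of $Y$ and $X\setminus Y$. If the two edges leaving $X$ start in the same one of these sets, then at least three edges join the sets. Otherwise at least two edges join them, and so does the new edge of $H_1$. Thus $H_1$ is a single vertex or is 3-edge-connected, and all closures of $X$ can be solved by calls.

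Apply Lemma~\ref{lmm:cut} and continue on $H_2$. If the lemma fixes the two halves, we keep the new edge of $H_2$ with both halves idle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
It suffices to solve the games in the second part of Lemma~\ref{lmm:pieces}. After reducing all vertices, such a game has at most $2\lambda(G)$ nonempty terms. A state of plain memoized search is determined by the position and the surviving terms, so there are $O(4^{\lambda(G)}s)$ states. If $\kappa(G)\le k$, we instead find by exhaustive search at most $k$ edges whose deletion leaves a cactus, and apply Lemma~\ref{lmm:search} with $U=I=\varnothing$.
\end{proof}

To compare with~\cite{f23}, suppose that the incidence graph has feedback edge number $c$. Replace the literals $x$ and $\neg x$ by new innermost existential variables $x^+$ and $x^-$, and add the clauses $\neg x^+\vee x$ and $\neg x^-\vee\neg x$. The new conflict graph is the old incidence graph with each variable vertex split into an edge. Its feedback edge number is still $c$. Since cores have minimum degree at least three, $\lambda\le3c$.

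\section{The Dichotomy}\label{sec:dich}
\subsection{Three hard families}
We use the standard encoding of a choice among conjunctions of literals. Each conjunction $T$ gets an existential variable $y_T$ and the \emph{guards} $\neg y_T\vee l$ for $l\in T$. The clause $\bigvee_Ty_T$ is the \emph{selector}. Unless stated otherwise, new variables are existential and are appended to the current prefix. We also use that $\PSPACE$ is closed under complement.

\begin{lemma}\label{lmm:hard}
For each of the families $\{D_t\}$, $\{\Theta_t\}$ and $\{B_t\}$, QBF is $\PSPACE$-hard on formulas whose conflict graph is a subgraph of a member of the family.
\end{lemma}
\begin{proof}
\textbf{The family $D_t$}. Take any QBF. As in~\cite{t84}, replace the occurrences of each variable $x$ by new variables $x^1,\dots,x^r$, and add the implications $x\to x^1\to\dots\to x^r\to x$. Every variable now occurs at most three times. Negate the formula, and encode the resulting DNF by guards and one selector. The guards of one variable of the DNF induce a bipartite graph on at most three vertices, and guards of different variables do not conflict. So the conflict graph is a subgraph of some $D_t$.

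\noindent\textbf{The family $\Theta_t$}. Take any QBF. Introduce a variable $\hat x$ for each variable $x$, and a variable $w_{C,l}$ for each literal $l$ of each clause $C$. The truth value does not change if we replace the matrix by the clauses
\begin{equation}\label{eq:parts}
\bigvee_{l\in C}w_{C,l},\qquad x\vee\neg w_{C,x},\qquad \hat x\vee\neg w_{C,\neg x},\qquad \neg x\vee\neg\hat x.
\end{equation}
Negate this formula. Each conjunction of the resulting DNF has a \emph{left part} of negative literals and a \emph{right part} of positive literals, either of which may be empty. By~\eqref{eq:parts}, any two left parts are equal or disjoint, and so are any two right parts.

Create one selector with guards for the distinct left parts, and another for the distinct right parts. Whenever a left part $L$ and a right part $R$ do not form a conjunction of the DNF, \emph{forbid} the pair by adding $\neg y_L\vee z$ and $\neg y_R\vee\neg z$ for a new variable $z$. These clauses can all be satisfied exactly when the DNF is true. Each clause other than the selectors conflicts with its own selector and with at most one more clause, which belongs to the other side. So the conflict graph is a subgraph of some $\Theta_t$.

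\noindent\textbf{The family $B_t$}. In Lemma~\ref{lmm:game}, view each edge as a variable and its halves as the two literals. We obtain a hard quantified formula with matrix $\Delta_1\wedge\dots\wedge\Delta_r$, where each $\Delta_i$ is a DNF and every literal occurs at most once in total. Let $Y_i=\{y_T:T\in\Delta_i\}$ and $Y=\bigcup_iY_i$, with the $Y_i$ disjoint. Append
$$\forall a_1\,\exists Y_1\cdots\forall a_r\,\exists Y_r\,\exists z$$
to the prefix. The new matrix consists of all guards, the two clauses
$$u=z\vee\bigvee_i a_i,\qquad v=z\vee\bigvee_{y\in Y}y,$$
and the negative clauses
$$\neg a_i\vee\neg y\ \ (y\in Y_j,\ j>i),\qquad \neg z\vee\neg a_i\ \ (1\le i\le r),\qquad \neg z\vee\neg y\ \ (y\in Y).$$
These negative clauses conflict only with $u$ and $v$. A guard conflicts only with $v$ and at most one other guard. So the conflict graph is a subgraph of some $B_t$.

Fix the old variables, and suppose first that every $\Delta_i$ is true. At the first $i$ with $a_i=1$, player $\exists$ sets $y_T=1$ for one true $T\in\Delta_i$. If there is no such $i$, she sets $z=1$. She sets all her other variables to $0$, and wins.

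Suppose now that some $\Delta_i$ is false. Player $\forall$ sets $a_1=\dots=a_{i-1}=0$. If some $y$ has been set to $1$ before $a_i$ is played, he sets the remaining $a_j$ to $0$. Then $z$ must be $0$, and $u$ fails. Otherwise he sets $a_i=1$. The negative clauses exclude $z$ and all $Y_j$ with $j>i$, and the guards exclude $Y_i$. So $v$ fails.
\end{proof}

\subsection{Graphs without the three minors}
In this subsection, $G$ is a connected bridgeless graph with $\ed(G)\le d$ and no minor $\Theta_t$, $D_t$ or $B_t$. Constants hidden in $O(1)$ depend only on $t$ and $d$. We distinguish whether some two vertices have $6t$ common neighbors.

\begin{lemma}\label{lmm:few}
If no two vertices have $6t$ common neighbors, then $\kappa(G)=O(1)$.
\end{lemma}
\begin{proof}
Let $H'\subseteq G$ be a subdivision of a core $H$. We first bound the degree of a branch vertex $v$ of $H'$. Every component of $H'-v$ contains a branch vertex, since $H$ is loopless. By 3-edge-connectivity it contains three neighbors of $v$. It can therefore be contracted to a connected graph on three neighbors of $v$. As $D_t$ is excluded, there are fewer than $t$ components.

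In one component, take a minimal tree $J$ containing its neighbors of $v$. All leaves of $J$ are neighbors of $v$. Call a vertex of $J$ \emph{special} if it is a neighbor of $v$ or has degree at least three in $J$. No path of $J$ has $3t$ special vertices. Otherwise, contracting the rest of $J$ into $v$ makes them all adjacent to $v$, which gives a $D_t$ minor.

Also, no vertex $w$ has degree $7t$ or more in $J$. Otherwise there are $7t$ internally disjoint paths of length at least two from $w$ to $v$. Fewer than $6t$ have length two, and the others give a $\Theta_t$ minor. These two bounds show that $J$ has $O(1)$ special vertices.

Thus $H'$ has maximum degree $O(1)$, so deleting a vertex from a connected subgraph leaves $O(1)$ components. The $d$ elimination rounds then delete $O(1)$ vertices of $H'$ in total. Removing the $O(1)$ edges of $H$ whose paths meet these vertices leaves a cactus.
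\end{proof}

A \emph{petal} of a vertex set $X$ is a path in $G-X$ with at least two vertices, each of whose ends has a neighbor in $X$.

\begin{lemma}\label{lmm:petal}
Suppose that two vertices $u,v$ have $6t$ common neighbors. Then a set $X$ that induces $c\ge1$ components has at most $5t+2c$ disjoint petals.
\end{lemma}
\begin{proof}
Let $c=1$, and suppose that there are $5t+3$ disjoint petals. Discard those containing $u$ or $v$. If $X$ avoids $u$ and $v$, take a shortest path from $\{u,v\}$ to the union of $X$ and the petals. Add it to $X$, together with the petal in which it ends, if any. At least $5t$ petals remain.

Partition $X\cup\{u,v\}$ into connected sets $X_u\ni u$ and $X_v\ni v$. For each end of each petal, fix one neighbor in $X$. Fewer than $t$ petals have one such neighbor in each of $X_u,X_v$, since $\Theta_t$ is excluded. By symmetry, we may take $2t$ petals with both neighbors in $X_u$.

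Let $W$ consist of $6t$ common neighbors of $u$ and $v$. Keep $t$ of the $2t$ petals that together contain at most $3t$ vertices of $W$. Shrink $X_u$ to a union of shortest paths in $G[X_u]$ from $u$ to their at most $2t$ fixed neighbors. Each such path contains at most one neighbor of $u$. So at least $t$ vertices of $W$ avoid both $X_u$ and the kept petals. Contracting $X_u$ now gives a $B_t$ minor, a contradiction.

For $c>1$, enlarge the components of $G[X]$ by assigning each petal to one adjacent component. Take a shortest path joining two different enlarged sets. Add it to $X$, together with the at most two petals containing its ends. This lowers the number of components and destroys at most two petals, so induction applies.
\end{proof}

We use a theorem of Gallai~\cite{g61}. For every graph, vertex set $Y$ and integer $q\ge1$, there are $q$ disjoint paths each joining two distinct vertices of $Y$, or some set of at most $2q-2$ vertices meets all such paths.

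\begin{lemma}\label{lmm:many}
Suppose that two vertices have $6t$ common neighbors. Then there is a set $U$ of $O(1)$ vertices such that $G-U$ is a cactus, and all but $O(1)$ edges meeting $U$ lead to isolated vertices of $G-U$.
\end{lemma}
\begin{proof}
We claim that for every nonempty set $S$, at most $5t+2|S|$ components of $G-S$ contain an edge. In each such component $K$, choose an edge and a cycle of $G$ through it. If the cycle meets $S$, its maximal subpath in $K$ through the edge is a petal of $S$. Otherwise take a shortest path in $K$ from a neighbor of $S$ to the cycle, and add it to $S$. The rest of the cycle becomes a petal. The enlarged set induces at most $|S|$ components, so Lemma~\ref{lmm:petal} proves the claim.

Start with $S$ consisting of any one vertex. In each round, add to $S$ one vertex from every non-cactus component of $G-S$, chosen to lower its elimination distance. After $d$ rounds $G-S$ is a cactus, and $|S|=O(1)$ by the claim.

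Let $Y$ be the set of neighbors of $S$ in $G-S$. A path in $G-S$ between two vertices of $Y$ is a petal of $S$. By Lemma~\ref{lmm:petal} and Gallai's theorem, some set $S'$ of $O(1)$ vertices of $G-S$ meets all these paths. Put $U=S\cup S'$.

Each component of $G-U$ contains at most one vertex of $Y$, so it receives at most one edge from each vertex of $S$. It receives at most two edges from each vertex of $S'$, since three would give a diamond minor in the cactus $G-S$. By the claim, only $O(1)$ components are not isolated vertices. There are also only $O(1)$ edges inside $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hard cases follow from Lemma~\ref{lmm:hard}, since $\cG$ is closed under subgraphs. In the remaining case there are $t$ and $d$ such that every graph in $\cG$ has $\ed\le d$ and no minor $\Theta_t$, $D_t$ or $B_t$. By Lemma~\ref{lmm:pieces}, it suffices to solve games with synchronous terms on connected bridgeless graphs $G\in\cG$.

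If two vertices of $G$ have $6t$ common neighbors, find the set $U$ of Lemma~\ref{lmm:many} by exhaustive search. Let $I$ be the set of isolated vertices of $G-U$, and let $Z$ be the rest of $G-U$. Declare the edges inside $U$ and between $U$ and $Z$ exceptional, and apply Lemma~\ref{lmm:search}. Otherwise $\kappa(G)=O(1)$ by Lemma~\ref{lmm:few}, and we proceed as in the proof of Theorem~\ref{thm:core}.
\end{proof}

\section{Classes without the Distance Bound}\label{sec:beyond}
The graph $D_t$ is outerplanar and has treedepth three, and $\Theta_t$ has feedback vertex number at most one. So the $\mathsf{XP}$ algorithm of~\cite{cy26} extends to neither parameter unless $\mathsf P=\PSPACE$. The same is true of every vertex deletion distance beyond vertex cover.

\begin{corollary}
Let $\mathcal H$ be a subgraph-closed class of unbounded vertex cover number. Then QBF is $\PSPACE$-complete on conflict graphs that belong to $\mathcal H$ after deleting at most two vertices.
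\end{corollary}
\begin{proof}
The class $\mathcal H$ contains all matchings, and deleting two vertices from $\Theta_t$ leaves a matching. Apply Lemma~\ref{lmm:hard}.
\end{proof}

Call a class \emph{block-determined} if membership depends only on the multiset of blocks of a graph, ignoring isolated vertices. Examples are the planar graphs, the graphs of treewidth at most $k$, and the graphs of feedback edge number at most $k$.

\begin{corollary}\label{cor:blocks}
The conclusion of Theorem~\ref{thm:main} holds for every block-determined minor-closed class $\cG$. If all excluded minors of $\cG$ are 2-connected, then $\QBF(\cG)$ is polynomial-time solvable when $\cG$ contains only cacti, and $\PSPACE$-complete otherwise.
\end{corollary}
\begin{proof}
Lemma~\ref{lmm:hard} needs no distance bound, so assume that $D_t\notin\cG$ for some $t$. The disjoint union of $t$ diamonds has the same blocks as $D_t$, so it is not in $\cG$ either. Robertson and Seymour~\cite{rs86} proved that, for planar $H$, a graph without $t$ disjoint $H$ minors becomes $H$-minor-free after deleting a number of vertices bounded in terms of $H$ and $t$. Taking $H$ to be the diamond shows that $\ed$ is bounded on $\cG$, and Theorem~\ref{thm:main} applies.

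For the second statement, cacti are covered by Theorem~\ref{thm:core}. If $\cG$ contains a non-cactus, it contains the diamond. Its excluded minors are 2-connected, so it then contains all $D_t$.
\end{proof}

Finally, the three families do not account for every hard minor-closed class. Let a \emph{$c$-chain} be a sequence of \emph{hubs} in which consecutive hubs are joined by $c$ paths with three edges, all internally disjoint.

\begin{theorem}\label{thm:chain}
There is a constant $c$ such that $\QBF(\cG)$ is $\PSPACE$-complete for the class $\cG$ of minors of $c$-chains. For all large $t$, this class contains none of $\Theta_t,D_t,B_t$.
\end{theorem}
\begin{proof}
Atserias and Oliva~\cite{ao14} proved that QBF is $\PSPACE$-complete on CNFs whose primal graph has pathwidth at most some constant. Compute a path decomposition of constant width. Keep each variable in its first bag, and give it a new copy in each later bag containing it, tied to the previous copy by two implications. Rewrite each clause within one bag. The variables now have \emph{levels}, with $O(1)$ variables per level, and each clause uses at most two consecutive levels. We may assume that the clauses are distinct and nonempty.

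Apply~\eqref{eq:parts} and negate. The conjunction arising from $\bigvee_lw_{C,l}$ gets the highest level in $C$, and the others get the level of $x$. Treat all empty parts as distinct. Each part then inherits a unique level. Create selectors $u_{2i}$ and $u_{2i+1}$, with guards, for the left and the right parts of level $i$. Give every selector but the last an extra option \emph{before}, and every selector but the first an extra option \emph{after}. These options have no guards.

For consecutive selectors, forbid all ordered pairs of options as in Lemma~\ref{lmm:hard}, except for
$$(\textit{before},\textit{before}),\quad(\textit{before},L),\quad(L,R),\quad(R,\textit{after}),\quad(\textit{after},\textit{after}).$$
Here $L$ is a left part, $R$ is a right part, and $(L,R)$ must form a conjunction of the DNF. An allowed sequence of options selects exactly one conjunction, so the new clauses encode the DNF.

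Each variable of the DNF occurs in at most one left part and one right part. If the left part has level $i$, then the right part has level $i$ or $i-1$, so their selectors are consecutive. Each selector has $O(1)$ options, each with $O(1)$ guards. Hence the conflict graph is a subgraph of a $c$-chain for a constant $c\ge2$.

A minor model of a 2-connected graph restricts to a model inside one block. The blocks of a $c$-chain have $2c+2$ vertices. For $t>2c$ this excludes $K_{2,t}$, and hence $\Theta_t$ and $B_t$. In a model of $D_3$, each diamond restricts to a block, and its two branch sets of degree three contain the two hubs of that block. So the three diamonds use different blocks, and the central branch set contains exactly one hub of each. A connected set can do this for at most two blocks. Thus $D_3$ is excluded.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined which minor-closed classes of conflict graphs make QBF easy, provided that the class has bounded elimination distance to cacti or is block-determined. In both settings, $\Theta_t$, $D_t$ and $B_t$ are the only obstructions. A classification of all minor-closed classes would require the least $c$ in Theorem~\ref{thm:chain}, which we do not know.

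\section*{Disclosure of LLM Usage}
The results, proofs and text of this paper were produced by Claude, a language model. The proofs have not been machine-checked.

\end{document}
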